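\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\tot}{\epsilon'_{\mathcal{A},r,y}}
\DeclareMathOperator{\rank}{rank}


\begin{document}
\title{\textbf{A short proof of the error bounds for completely perturbed Schatten $p$-minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Wang, Zhang and Wang bounded the error of Schatten $p$-minimization when both the observations and the measurement map are perturbed. In this paper we give a short, self-contained proof of their theorem, with the same restricted isometry condition and the same four constants. The singular value inequality behind the theorem is reduced to the case of a rank-one difference, where it is a statement about non-overlapping intervals. The decomposition of the error into blocks is replaced by a single low-rank test matrix. From matrix theory we use only the spectral and singular value decompositions and the min--max principle. The same argument gives smaller constants under a weaker condition.

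{\bf Keywords.}~~Low-rank matrix recovery; Schatten $p$-minimization; Restricted isometry property; Complete perturbation
\end{quote}

\section{Introduction}

In low-rank matrix recovery one estimates a matrix $X\in\R^{m\times n}$ $(m\leq n)$ of small or nearly small rank from
\begin{align}
\hat{y}=y+z,\qquad y=\cA(X),
\end{align}
where $\cA:\R^{m\times n}\to\R^M$ is linear and $z$ is noise. The model is called completely perturbed if, in addition, only an approximation $\hA=\cA+\cE$ of the map is available. For sparse vectors this model was analyzed by Herman and Strohmer \cite{HS} with $l_1$-minimization, and by Ince and Nacaroglu \cite{IN} with $l_p$-minimization. Huang, Wang, Zhang and Wang \cite{HWZW} treated the matrix problem
\begin{align}\label{eq.min}
\min_{\tilde{Z}\in\R^{m\times n}}\|\tilde{Z}\|^p_p\quad\mbox{s.t.}\quad\|\hA(\tilde{Z})-\hat{y}\|_2\leq\tot .
\end{align}
Here $0<p\leq1$, $\|\tilde Z\|_p^p=\sum_i\sigma_i^p(\tilde Z)$, the singular values $\sigma_i$ are in nonincreasing order, and $\tot$ is a total noise level. Their main theorem bounds the error of a minimizer under the restricted isometry property (RIP).

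The proof in \cite{HWZW} follows the scheme of Cand\`es \cite{Can}: it cuts the error into blocks, compares each block with the preceding one, and sums cross terms of two different orders. It quotes three lemmas, and it takes for granted that $X$ is feasible for (\ref{eq.min}). It also quotes the cone inequality \cite[(3.4)]{HWZW}, which is the step where matrices are harder than vectors. That step follows from the concave Mirsky inequality
\begin{align}\label{eq.mirsky}
\sum_{i=1}^m|\sigma_i^p(A)-\sigma_i^p(B)|\leq\|A-B\|_p^p,
\end{align}
whose role in recovery was pointed out by Oymak et al.\ \cite{OMFH}. Yue and So \cite{YS} derived (\ref{eq.mirsky}) by perturbation theory and a minimization over the orthogonal group, and Audenaert \cite{Aud} derived it from the Thompson--Freede inequalities. Foucart \cite{Fou} later gave a simple proof; see also \cite{LLLW}.

An alternative to blocks is the method of Cai and Zhang \cite{CZ}, extended to $l_p$-minimization by Song and Xia \cite{SX}. It splits the error at a threshold, represents the small part as a convex combination of sparse vectors, and applies the RIP to every term of a quadratic identity with tuned parameters.

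In this paper we prove the theorem of \cite{HWZW} without quoting any of these results. First, we obtain (\ref{eq.mirsky}) in two paragraphs by reducing it to $\rank(A-B)=1$. Second, we keep the threshold of \cite{CZ,SX}, but note that the small part of the error enters the RIP estimate through just one linear functional. It can therefore be replaced by one greedily chosen low-rank matrix, and the estimate takes place in a plane. This removes the blocks, the convex combination and the quadratic identity. Third, the same replacement shows that $X$ is feasible.

Section 2 states the theorem, Section 3 proves it, and Section 4 concludes.

\section{Notation and main results}

We write $\langle P,Q\rangle=\mbox{trace}(P^\top Q)$, $\|P\|_F=\langle P,P\rangle^{1/2}$ and $\|P\|_*=\sum_i\sigma_i(P)$. The sum of the first $r$ terms of a singular value decomposition (SVD) of $P$ is $P_{[r]}$, and $P_{[r]^c}=P-P_{[r]}$.

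\begin{definition}
The restricted isometry constant $\delta_s$ of $\cA$ is the least $\delta\geq0$ for which
\begin{align}
\big|\|\cA(P)\|_2^2-\|P\|_F^2\big|\leq\delta\|P\|_F^2\quad\mbox{whenever }\rank(P)\leq s.
\end{align}
\end{definition}

Let $\|\cA\|_{op}$ be the supremum of $\|\cA(P)\|_2$ over $\|P\|_F=1$, and let $\|\cA\|^{(s)}_{op}$ be the same supremum restricted to $\rank(P)\leq s$. As in \cite{HWZW}, the perturbations are measured by numbers satisfying
\begin{align}\label{eq.pert}
\|\cE\|_{op}\leq\epsilon_{\cA}\|\cA\|_{op},\qquad
\|\cE\|^{(s)}_{op}\leq\epsilon^{(s)}_{\cA}\|\cA\|^{(s)}_{op},\qquad
\|z\|_2\leq\epsilon_y\|y\|_2 .
\end{align}
We put $\hd_s=(1+\delta_s)(1+\epsilon^{(s)}_{\cA})^2-1$ and, for $X\neq0$,
\begin{align}
t_r=\frac{\|X_{[r]^c}\|_F}{\|X_{[r]}\|_F},\quad
s_r=\frac{\|X_{[r]^c}\|_*}{\sqrt{r}\|X_{[r]}\|_F},\quad
\kappa^{(r)}_{\cA}=\frac{\sqrt{1+\delta_r}}{\sqrt{1-\delta_r}},\quad
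\alpha_{\cA}=\frac{\|\cA\|_{op}}{\sqrt{1-\delta_r}}.
\end{align}
We adopt two conventions that are implicit in \cite{HWZW}: the number $ar$ below is an integer, and $\hd_{(a+1)r}\leq\hd_{2ar}$. Remark \ref{rem.conv} discusses both.

\begin{theorem}[{\cite[Theorem 2.1]{HWZW}}]\label{the.1}
Let $0<p\leq1$ and $a>1$. Assume (\ref{eq.pert}),
\begin{align}\label{eq.ric}
\delta_{2ar}<\frac{2+\sqrt{2}a^{1/2-1/p}}{(1+\sqrt{2}a^{1/2-1/p})(1+\epsilon^{(2ar)}_{\cA})^2}-1
\end{align}
and
\begin{align}\label{eq.tail}
t_r+s_r<1/\kappa^{(r)}_{\cA},
\end{align}
and set
\begin{align}\label{eq.noise}
\tot=\left[\frac{\epsilon^{(r)}_{\cA}\kappa^{(r)}_{\cA}+\epsilon_{\cA}\alpha_{\cA}t_r}{1-\kappa^{(r)}_{\cA}(t_r+s_r)}+\epsilon_y\right]\|y\|_2 .
\end{align}
Then every minimizer $X^*$ of (\ref{eq.min}) satisfies
\begin{align}
\label{eq.F}\|X-X^*\|^p_F&\leq C_1(\tot)^p+C_2\frac{\|X_{[r]^c}\|^p_p}{r^{1-p/2}},\\
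\label{eq.p}\|X-X^*\|^p_p&\leq C'_1r^{1-p/2}(\tot)^p+C'_2\|X_{[r]^c}\|^p_p,
\end{align}
where
\begin{align*}
C_1&=\frac{2^p(1+q)(1+\hd)^{p/2}}{D},&
C_2&=2q\Big[1+\frac{(1+q)\theta^p}{D}\Big],\\
C'_1&=\frac{2^{p+1}b(1+\hd)^{p/2}}{D},&
C'_2&=2+\frac{4bq\theta^p}{D},
\end{align*}
with the abbreviations
\begin{gather*}
\hd=\hd_{(a+1)r},\qquad \theta=(\hd_{(a+1)r}^2+\hd_{2ar}^2)^{1/2},\\
q=a^{p/2-1},\qquad b=(1+a)^{1-p/2},\qquad D=(1-\hd)^p-q\theta^p .
\end{gather*}
\end{theorem}

\begin{remark}\label{rem.conv}
In \cite{HWZW}, $ar$ is the size of a block. If non-integer orders are rounded up, our proof applies with $k=\lceil ar\rceil$. The convention $\hd_{(a+1)r}\leq\hd_{2ar}$ is needed because (\ref{eq.ric}) does not restrict the upper bound $\epsilon_{\cA}^{((a+1)r)}$, so that $D$ could otherwise be negative or undefined. We use it only to check that $\hd<1$ and $D>0$. The bounds are thus proved whenever their constants are defined and positive.
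\end{remark}

\begin{remark}\label{rem.better}
About $\theta$ and $b$, the proof uses only $\theta\geq\hd$, $b\geq1$ and $D>0$. Hence (\ref{eq.F}) and (\ref{eq.p}) also hold with the smaller constants given by $\theta=\hd$ and $b=1$. For these constants, (\ref{eq.ric}) can be weakened to $\hd_{(a+1)r}<1/(1+a^{1/2-1/p})$.
\end{remark}

\section{Proofs of the main results}

We need three lemmas. The first is the known inequality (\ref{eq.mirsky}). Rank-one steps combined with interlacing are familiar from estimates of the spectral shift function (see \cite{HuS}), and the second paragraph of the proof is the standard trace argument for Mirsky's inequality \cite{Mir}. We have not compared the argument with the proofs in \cite{Fou,LLLW}, and we claim no priority for it.

\begin{lemma}\label{lem.1}
Inequality (\ref{eq.mirsky}) holds for all $A,B\in\R^{m\times n}$ and $0<p\leq1$.
\end{lemma}

\begin{proof}
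Pass from $A$ to $B$ by adding the terms of an SVD of $B-A$ one at a time. The left side of (\ref{eq.mirsky}) obeys the triangle inequality, and the right side is additive over these steps. So we may assume $B=A+tuv^\top$ with unit vectors $u,v$ and $t>0$. Since $A$ and $B$ agree on the hyperplane $v^\perp$, the min--max principle gives $\sigma_{i+1}(A)\leq\sigma_i(B)$ and $\sigma_{i+1}(B)\leq\sigma_i(A)$. Hence the intervals $J_i$ with endpoints $\sigma_i(A)$ and $\sigma_i(B)$ have disjoint interiors. Their total length is at most $t$, as we check below. Since $px^{p-1}$ is nonincreasing on $(0,\infty)$,
\begin{align*}
\sum_i|\sigma_i^p(A)-\sigma_i^p(B)|=\int_{\bigcup_iJ_i}px^{p-1}\,dx\leq\int_0^tpx^{p-1}\,dx=t^p .
\end{align*}

To bound the length, let $\tilde A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, whose eigenvalues are $\pm\sigma_i(A)$ and $n-m$ zeros, and define $\tilde B$ likewise. With the unit vectors $e_\pm=\frac1{\sqrt2}\left(\begin{smallmatrix}u\\ \pm v\end{smallmatrix}\right)$ we have
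\begin{align*}
\tilde A+te_+e_+^\top=\tilde B+te_-e_-^\top .
\end{align*}
Adding $te_\pm e_\pm^\top$ lowers no ordered eigenvalue and raises the trace by $t$, so it moves the vector of ordered eigenvalues by exactly $t$ in the $l_1$-norm. The eigenvalue vectors of $\tilde A$ and $\tilde B$ are therefore at most $2t$ apart, that is, $2\sum_i|\sigma_i(A)-\sigma_i(B)|\leq2t$.
\end{proof}

The second lemma supplies the test matrix. It is a dual form of the polytope lemma of \cite{CZ}, with a threshold as in \cite{CZ,SX}.

\begin{lemma}\label{lem.2}
Let $T=\sum_i\sigma_iu_iv_i^\top$ be an SVD, let $k\geq1$ be an integer and let $0<p\leq1$. Put $\lambda=k^{-1/p}\|T\|_p$ and $I=\{i:\sigma_i\leq\lambda\}$, and write $T=L+S$ with $S=\sum_{i\in I}\sigma_iu_iv_i^\top$. Then $\|S\|_F\leq\sqrt{k}\lambda$, and for every linear functional $\ell$ there is $W\in\mathrm{span}\{u_iv_i^\top:i\in I\}$ such that
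\begin{align*}
\ell(W)\leq\ell(S),\qquad \rank(L)+\rank(W)\leq k,\qquad \|W\|_F\leq\sqrt{k}\lambda .
\end{align*}
\end{lemma}

\begin{proof}
We may assume $T\neq0$. Let $x_i=\sigma_i/\lambda$ and $j=k-\rank(L)$. We have $\sum_ix_i^p=k$, and each $i\notin I$ contributes more than $1$ to this sum. So
\begin{align*}
\sum_{i\in I}x_i^2\leq\sum_{i\in I}x_i\leq\sum_{i\in I}x_i^p\leq j,
\end{align*}
which gives $j\geq0$ and the bound on $S$. Let $c_i=\ell(u_iv_i^\top)$. Among all $\xi\in[0,1]^I$ with $\sum\xi_i\leq j$, the sum $\sum c_i\xi_i$ is least when $\xi_i=1$ at the $j$ most negative $c_i$ (at all negative $c_i$, if there are fewer) and $\xi_i=0$ elsewhere. For this $\xi$ take $W=\lambda\sum_{i\in I}\xi_iu_iv_i^\top$. It has at most $j$ nonzero terms, and $\ell(W)\leq\ell(S)$ because $(x_i)_{i\in I}$ is a competitor.
\end{proof}

The third lemma accounts for the perturbation $\cE$. It is the matrix form of two estimates of Herman and Strohmer \cite{HS}; part (i) is also \cite[Lemma 3.1]{HWZW}.

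\begin{lemma}\label{lem.3}
{\rm(i)} If $\rank(P)\leq s$, then $\big|\|\hA(P)\|_2^2-\|P\|_F^2\big|\leq\hd_s\|P\|_F^2$.

{\rm(ii)} If $\delta_r<1$ and (\ref{eq.tail}) holds, then $\|\hA(X)-\hat y\|_2\leq\tot$.
\end{lemma}

\begin{proof}
(i) Let $\|P\|_F=1$ and $\epsilon=\epsilon_{\cA}^{(s)}$. Then $\|\cA(P)\|_2\leq\sqrt{1+\delta_s}$ and $\|\cE(P)\|_2\leq\epsilon\sqrt{1+\delta_s}$. Expanding the square gives
\begin{align*}
\big|\|\cA(P)+\cE(P)\|_2^2-1\big|\leq\delta_s+(1+\delta_s)(2\epsilon+\epsilon^2)=\hd_s .
\end{align*}

(ii) Apply Lemma \ref{lem.2} to $T=X_{[r]^c}$ with $k=r$, exponent $1$ and $\ell=-\langle\cA(T),\cA(\cdot)\rangle$. It gives $\|\cA(T)\|_2^2\leq\langle\cA(T),\cA(L+W)\rangle$, whence
\begin{align*}
\|\cA(T)\|_2\leq\|\cA(L+W)\|_2\leq\sqrt{1+\delta_r}\,\big(\|T\|_F+\|T\|_*/\sqrt r\big).
\end{align*}
Put $N=\sqrt{1-\delta_r}\|X_{[r]}\|_F$. The triangle inequality for $X=X_{[r]}+T$ now yields
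\begin{align*}
\|y\|_2\geq\big(1-\kappa^{(r)}_{\cA}(t_r+s_r)\big)N,\qquad
\|\cE(X)\|_2\leq\big(\epsilon^{(r)}_{\cA}\kappa^{(r)}_{\cA}+\epsilon_{\cA}\alpha_{\cA}t_r\big)N .
\end{align*}
Since $\hA(X)-\hat y=\cE(X)-z$, the claim follows from (\ref{eq.noise}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{the.1}]
Condition (\ref{eq.ric}) says that $(1+\sqrt2q^{1/p})\hd_{2ar}<1$. Hence $\hd+q^{1/p}\theta<1$, so $\delta_r\leq\hd<1$ and $D>0$. Put
\begin{align*}
Z=X-X^*,\qquad \eta=2(1+\hd)^{1/2}\tot,\qquad \rho=r^{p/2-1}\|X_{[r]^c}\|_p^p .
\end{align*}
By Lemma \ref{lem.3}(ii), $X$ is feasible. Thus $\|\hA(Z)\|_2\leq2\tot$, and minimality and Lemma \ref{lem.1} give
\begin{align*}
\|X\|_p^p\geq\|X-Z\|_p^p\geq\big(\|X_{[r]}\|_p^p-\|Z_{[r]}\|_p^p\big)+\big(\|Z_{[r]^c}\|_p^p-\|X_{[r]^c}\|_p^p\big),
\end{align*}
that is,
\begin{align}\label{eq.cone}
\|Z_{[r]^c}\|_p^p\leq\|Z_{[r]}\|_p^p+2\|X_{[r]^c}\|_p^p .
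\end{align}

Split $Z_{[r]^c}=L+S$ as in Lemma \ref{lem.2} with $k=ar$, using the terms $i>r$ of the SVD of $Z$. Set $H=Z_{[r]}+L$, $h=\|H\|_F$ and $w=\sqrt k\lambda$, so that $Z=H+S$ and $\|S\|_F\leq w$. H\"older's inequality gives $\|Z_{[r]}\|_p^p\leq r^{1-p/2}h^p$. With (\ref{eq.cone}), this gives
\begin{align}\label{eq.w}
w^p=k^{p/2-1}\|Z_{[r]^c}\|_p^p\leq q(h^p+2\rho).
\end{align}

Let $W$ be given by Lemma \ref{lem.2} for $\ell=\langle\hA(H),\hA(\cdot)\rangle$. Then $\langle H,W\rangle=0$, and every matrix in $\mathrm{span}\{H,W\}$ has rank at most $(a+1)r$. By Lemma \ref{lem.3}(i), the symmetric bilinear form $\langle P,Q\rangle-\langle\hA(P),\hA(Q)\rangle$ on this span has its eigenvalues in $[-\hd,\hd]$, so it is bounded by $\hd\|P\|_F\|Q\|_F$. Therefore
\begin{align*}
h^2=\langle H,H+W\rangle\leq\ell(H+W)+\hd h\|H+W\|_F\leq\ell(Z)+\hd h\sqrt{h^2+w^2}.
\end{align*}
Since $\ell(Z)\leq\|\hA(H)\|_2\|\hA(Z)\|_2\leq\eta h$, we obtain (trivially if $h=0$)
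\begin{align}\label{eq.key}
h\leq\eta+\hd\sqrt{h^2+w^2}.
\end{align}

In particular $(1-\hd)h\leq\eta+\theta w$. Take $p$th powers, use the subadditivity of $x\mapsto x^p$, and insert (\ref{eq.w}). The result is
\begin{align}\label{eq.h}
h^p\leq\frac{\eta^p+2q\theta^p\rho}{D}.
\end{align}
Finally, by (\ref{eq.w}) and (\ref{eq.cone}) respectively,
\begin{align*}
\|Z\|_F^p&\leq h^p+w^p\leq(1+q)h^p+2q\rho,\\
\|Z\|_p^p&=\|Z_{[r]}\|_p^p+\|Z_{[r]^c}\|_p^p\leq2r^{1-p/2}h^p+2\|X_{[r]^c}\|_p^p .
\end{align*}
Substituting (\ref{eq.h}) gives (\ref{eq.F}) and, because $b\geq1$, also (\ref{eq.p}).
\end{proof}

\begin{remark}
With other constants, (\ref{eq.w}) and (\ref{eq.key}) cover a wider range than Remark \ref{rem.better}. Let $\nu=(1+a^{1-2/p})^{1/2}$, and assume $\nu\hd<1$ in place of (\ref{eq.ric}). For $g=(h^p+2\rho)^{1/p}$, inequality (\ref{eq.w}) gives $\|Z\|_F\leq\sqrt{h^2+w^2}\leq\nu g$, and then (\ref{eq.key}) gives $g^p\leq\eta^p+(\nu\hd)^pg^p+2\rho$. Hence
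\begin{align*}
\|X-X^*\|_F^p\leq\frac{\nu^p(\eta^p+2\rho)}{1-(\nu\hd)^p}.
\end{align*}
For $\cE=0$, the condition $\nu\hd<1$ is the one found for vectors in \cite{SX}. At $p=1$ it is the sharp condition $\delta_{tr}<\sqrt{(t-1)/t}$ of \cite{CZ}, with $t=a+1$.
\end{remark}

\section{Conclusion}

We have proved the recovery theorem of \cite{HWZW} with its original constants, including the cone inequality and the feasibility of $X$. The argument comes down to two scalar inequalities. The first, (\ref{eq.w}), follows from minimality and rank-one interlacing. The second, (\ref{eq.key}), follows from the RIP on the span of two matrices. The proof also shows that the order $2ar$, the factor $\sqrt2$ in (\ref{eq.ric}) and the factor $(1+a)^{1-p/2}$ in the constants are not needed.

\begin{thebibliography}{99}

\bibitem{HWZW} Huang J, Wang W, Zhang F, Wang J. The perturbation analysis of nonconvex low-rank matrix robust recovery. arXiv:2006.06283, 2020.

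\bibitem{HS} Herman M A, Strohmer T. General deviants: an analysis of perturbations in compressed sensing. IEEE Journal of Selected Topics in Signal Processing, 2010, 4(2): 342--349.

\bibitem{IN} Ince T, Nacaroglu A. On the perturbation of measurement matrix in non-convex compressed sensing. Signal Processing, 2014, 98: 143--149.

\bibitem{Can} Cand\`es E J. The restricted isometry property and its implications for compressed sensing. Comptes Rendus Math\'ematique, 2008, 346: 589--592.

\bibitem{OMFH} Oymak S, Mohan K, Fazel M, Hassibi B. A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178, 2011.

\bibitem{YS} Yue M-C, So A M-C. A perturbation inequality for the Schatten $p$-quasi-norm and its applications in low-rank matrix recovery. arXiv:1209.0377.

\bibitem{Aud} Audenaert K M R. A generalisation of Mirsky's singular value inequalities. arXiv:1410.4941, 2014.

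\bibitem{Fou} Foucart S. Concave Mirsky inequality and low-rank recovery. SIAM Journal on Matrix Analysis and Applications, 2018, 39(1): 99--103.

\bibitem{LLLW} Lai M-J, Liu Y, Li S, Wang H. On the Schatten $p$-quasi-norm minimization for low-rank matrix recovery. Applied and Computational Harmonic Analysis, 2021, 51: 157--170.

\bibitem{CZ} Cai T T, Zhang A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Transactions on Information Theory, 2014, 60(1): 122--132.

\bibitem{SX} Song C-B, Xia S-T. Sparse signal recovery by $\ell_q$ minimization under restricted isometry property. IEEE Signal Processing Letters, 2014, 21(9): 1154--1158.

\bibitem{HuS} Hundertmark D, Simon B. An optimal $L^p$-bound on the Krein spectral shift function. Journal d'Analyse Math\'ematique, 2002, 87: 199--208.

\bibitem{Mir} Mirsky L. Symmetric gauge functions and unitarily invariant norms. Quarterly Journal of Mathematics, 1960, 11: 50--59.

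\end{thebibliography}

\end{document}
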